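# The Limit of the Refitted Bayesian Bootstrap for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian bootstrap repeatedly samples a point from the nonparametric maximum likelihood estimator and refits. We find what this scheme converges to in a mixture model, for the normal kernel on the circle and other kernels of similar smoothness. From any data set, the fitted mixing distributions converge. The Verblunsky coefficients of the limit are asymptotically independent, with a common law that depends on neither the data nor the kernel. This takes the place of stick-breaking, and it implies that the limit is almost surely discrete, with a dense set of atoms and geometrically decaying weights. When the true mixing distribution has a smooth positive density, the posterior for its distribution function is asymptotically uniform on an interval centred at the truth, and credible intervals have coverage tending to one. This holds outside a set of sample sizes of logarithmic density zero, and we also find the limit at the remaining sizes. In the same setting, the gradient bootstrap with a fixed number of atoms has coverage tending to zero.

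## 1 Introduction

The Bayesian bootstrap (BB) of Rubin [18] can be run as a Pólya urn: draw a point from the current estimator, add it to the data, and estimate again. Three things are known about its limit. It can be built from independent random variables, being a Dirichlet process [3, 9, 19]. It is discrete. Its spread matches the sampling error [17].

Cui and Walker [6] carried the idea over to a mixing distribution. Their Bayesian bootstrap for mixture models (BBM) starts at the nonparametric maximum likelihood estimator (NPMLE) and replaces re-estimation by one stochastic gradient step. They keep the number of atoms fixed, on the grounds that the synthetic data come from the existing components. They prove convergence and asymptotic exchangeability, and their simulated distribution functions surround the true one. This leaves open what a bootstrap for mixtures converges to, whether it needs new atoms, and whether its intervals for the mixing distribution can be trusted.

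We answer these questions, for very smooth kernels on the circle, for the scheme in which the NPMLE is recomputed at every step. Since the empirical distribution is itself an NPMLE, this is the literal extension of the Pólya urn. We call it the refitted Bayesian bootstrap (RBB). Each of the three properties of the BB has a counterpart.

- From any data, even a single point, the RBB converges to a mixing distribution $G_\infty$. In suitable coordinates, $G_\infty$ is asymptotically an i.i.d. sequence with a universal law (Theorems 1 and 2).
- Almost surely $G_\infty$ is discrete, with infinitely many atoms, which are dense (Theorem 3). So refitting does create new atoms.
- The posterior for the mixing distribution function has an explicit non-normal limit, spread over values that the data cannot distinguish from the truth (Theorem 4). The BBM intervals have coverage tending to zero (Theorem 5).

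### 1.1 Limits of predictive schemes

Both schemes are instances of predictive resampling [10]. Refitting an NPMLE was proposed in [7] for log-concave densities, where convergence is studied through submartingales. General convergence results beyond martingales are in [2].

Less is known about the limits. For Newton's algorithm, Fortini and Petrone [12] give conditions for absolute continuity and a normal approximation to the posterior, and describe the explicit law of the limit as a challenging problem. Support and absolute continuity for kernel density predictives are treated in [14]. Bernstein–von Mises theorems are available for parametric schemes [11], and for smooth functionals under high-level conditions [22]. These do not reach a mixing distribution function, which can be estimated only at a logarithmic rate [8]. Recent theory for the mixture NPMLE [13, 23] gives rates of convergence. We know of no earlier description of the limit of the RBB, or of its coverage.

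Our coordinates come from orthogonal polynomials on the unit circle [20]. Independent coordinates of this kind arise for uniformly distributed moment sequences [4]. Teplyaev [21] proved that random measures with i.i.d. rotation invariant coefficients are discrete, a form of Anderson localization. We need a version for dependent coefficients. We obtain it from the martingale of Bernstein–Szegő densities, used in [5], and a fractional moment argument in the manner of [15].

### 1.2 Nonparametric mixture model

Observations and parameters lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$. Lebesgue measure is normalized to mass one, and $\hat u(j)=\int e^{-ijy}u(y)\,dy$, with the same notation for measures. The model is
$$f_G(y)=\int\kappa(y-\theta)\,dG(\theta),\qquad \hat f_G(j)=\lambda_jc_j(G),\tag{1}$$
where $\lambda_j=\hat\kappa(j)$ and $c_j(G)=\hat G(j)$ is the $j$th moment of $G$. We assume throughout:

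**(K)** The kernel $\kappa$ is a positive, even, continuous density with all $\lambda_j>0$. For some $0<p<1$ and $q<\infty$, we have $\exp(-j^q)\le\lambda_{j+1}/\lambda_j\le\exp(-j^p)$ for all large $j$.

The wrapped normal kernel, $\lambda_j=e^{-\sigma^2j^2/2}$, satisfies (K). So do the wrapped symmetric stable kernels of index greater than one.

Let $F_m$ be the empirical distribution of $y_{1:m}$. Let $G_m$ be any measurable choice of the NPMLE over all mixing distributions, and put $f_m=f_{G_m}$. The first-order condition [16] is
$$\int\frac{f_G-f_m}{f_m}\,d(F_m-f_m)\le0\quad\text{for every }G.\tag{2}$$

For functions and signed measures we use the norms
$$\|u\|_+=\sum_j(1+|j|)|\hat u(j)|,\qquad\|\nu\|_-=\sup_j\frac{|\hat\nu(j)|}{1+|j|}.$$
The first is submultiplicative, and $|\int u\,d\nu|\le\|u\|_+\|\nu\|_-$. The functions $\log f_G$ are analytic and uniformly bounded in a fixed strip, so $\|f_G\|_+$ and $\|1/f_G\|_+$ are uniformly bounded. Constants $c,C>0$ may change from line to line. They depend only on $\kappa$ and, in Section 4, on the true distribution.

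Section 2 presents the algorithm, the coordinates and the universal law. Section 3 proves convergence and describes the limit. Section 4 concerns uncertainty quantification, and Section 5 is a short discussion.

## 2 The refitted Bayesian bootstrap (RBB)

> **Algorithm 1.** Input: data $y_{1:n}$.
> For $m=n,n+1,\dots$: compute the NPMLE $G_m$ of $y_{1:m}$, and sample $y_{m+1}\sim f_m$.
> Output: $G_\infty=\lim_m G_m$.

The *posterior* is the law of $G_\infty$ given $y_{1:n}$. Write $\mathcal F_m=\sigma(y_{1:m})$.

### 2.1 Coordinates for a mixing distribution

We recall some standard facts from [20, Chapters 1–4]. Put $z=e^{i\theta}$ and
$$R_k(G)=\min\Big\{\int|\Phi|^2dG:\ \Phi\text{ monic of degree }k-1\Big\}.$$
This is concave in $G$ and nonincreasing in $k$, with $R_1=1$. It is positive exactly when $G$ has at least $k$ support points. There is always a minimizer $\Phi_{k-1}$ with its zeros in the closed unit disc. Write $\Phi_k^*(z)=z^k\overline{\Phi_k(1/\bar z)}$. When they are defined, let $\varphi_k=\Phi_k/\sqrt{R_{k+1}}$ be the orthonormal polynomials, and let $b_k=z\Phi_{k-1}/\Phi_{k-1}^*$, which has modulus one on the circle.

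**(O1)** If $R_k>0$, the $k$th *Verblunsky coefficient* $a_k$ is defined by $\bar a_kR_k=\int z\Phi_{k-1}\,dG$. (It is $\alpha_{k-1}$ in [20].) We have
$$\Phi_k^*=\Phi_{k-1}^*-a_kz\Phi_{k-1},\qquad R_{k+1}=R_k(1-|a_k|^2),\qquad b_{k+1}=z\,\frac{b_k-\bar a_k}{1-a_kb_k}.\tag{3}$$
Distributions correspond one-to-one to sequences in the open unit disc, either infinite or ended by one term of modulus one. Numbers $c_1,\dots,c_{k-1}$ with a positive definite Toeplitz matrix are moments of some $G$. They determine $a_1,\dots,a_{k-1}$ and leave $a_k$ free in the closed disc.

**(O2)** Let $P(w)=(1-|w|^2)/|1-w|^2$. The distribution $G^{[k]}$ with coefficients $a_1,\dots,a_k,0,0,\dots$ has the same first $k$ moments as $G$, and has density
$$|\varphi_k|^{-2}=\prod_{j\le k}P(a_jb_j).\tag{4}$$
If $G$ has infinite support, then $G(\{\theta\})=1/\sum_{k\ge0}|\varphi_k(e^{i\theta})|^2$.

**(O3)** Let $\Psi_G(z)=1+2\sum_{j\ge1}c_jz^j$ for $|z|<1$. Let $S_k$ be the Schur function with parameters $a_k,a_{k+1},\dots$. Thus $|S_k|\le1$ and $S_k=(a_k+zS_{k+1})/(1+\bar a_kzS_{k+1})$, with $S_k\equiv a_k$ if $|a_k|=1$. Then
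$$\Psi_G-\Psi_{G^{[k-1]}}=\frac{2z^kS_k}{(\varphi_{k-1}^*)^2(1-b_kS_k)}.\tag{5}$$
If $G$ is singular, then $S_1$ has radial limits of modulus one almost everywhere.

**(O4)** There is a five-diagonal unitary matrix $\mathcal C$, the CMV matrix, with $(\mathcal C^j)_{kk}=\int z^j|\varphi_k|^2dG$. It is a product of two block diagonal unitary matrices, whose blocks have entries $\bar a_k$, $-a_k$ and $(1-|a_k|^2)^{1/2}$. Hence, padding finite sequences with zeros,
$$|c_j(G)-c_j(G')|\le Cj\,\sup_k|a_k(G)-a_k(G')|^{1/2}.$$

By (3), $R_k$ is what remains of a stick after the fractions $|a_1|^2,\dots,|a_{k-1}|^2$ have been broken off. Given the earlier coefficients, $\hat f_G(k)$ ranges over a disc of radius
$$s_k(G)=\lambda_kR_k(G).$$
So about $s_k^{-2}$ observations are needed to learn $a_k$. These sample sizes are widely separated, and we measure the separation by
$$\omega_k=k\sum_{\ell=1}^k(8k)^\ell\frac{\lambda_k}{\lambda_{k-\ell}}+k\sum_{\ell\ge1}(8k)^\ell\frac{\lambda_{k+\ell}}{\lambda_k}.$$
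By (K), both ratios are at most $C\exp(-c\ell k^p)$. Hence $\omega_k\le C\exp(-ck^p)$.

**Lemma 1.** *Let $G,G^\circ$ be mixing distributions, and mark quantities belonging to $G^\circ$ with $\circ$. Put $s=s_k(G^\circ)$ and $\eta=\max_{0\le j<k}\lambda_j|c_j-c_j^\circ|$.*

*(i) $\lambda_{k-1}|R_k-R_k^\circ|\le C\eta$, and so $|s_k(G)-s|\le C\omega_k\eta$.*

*(ii) $\sum_{j>k}(1+j)\lambda_j|c_j-c_j^\circ|\le C\omega_k(s+\omega_k\eta)$.*

*Suppose now that $s>0$ and $\omega_k\eta\le c_*s$, where $c_*=1/(4+4\sup_j\omega_j)$. Any numbers $c_1,\dots,c_{k-1}$ satisfying this have a positive definite Toeplitz matrix, and:*

*(iii) $\big|a_k-a_k^\circ-\lambda_k(c_k-c_k^\circ)/s\big|\le C\omega_k\eta/s$.*

*(iv) $\max_{j<k}|a_j-a_j^\circ|+\sup_{|z|=1}|b_k-b_k^\circ|\le C\omega_k\eta/s$.*

*Proof.* Write $\Delta(Q)=\int Q\,d(G-G^\circ)$ and $\Phi=\Phi_{k-1}^\circ$. By the definition of $\omega_k$,
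$$|\Delta(Q)|\le\frac{2\omega_k\eta}{k\lambda_k}\quad\text{if }Q=\sum_{|j|<k}Q_jz^j\text{ with }|Q_j|\le(2k)^{k-|j|}.\tag{6}$$
Also, a product of total degree $d$ of polynomials $\Phi_i^\circ$ and their reversals has $j$th coefficient at most $\binom dj$ in modulus.

(i) The coefficient of $z^j$ in $|\Phi|^2=z^{1-k}\Phi\Phi^*$ is at most $(2k-2)^{k-1-|j|}$. So for $k\ge2$,
$$R_k-R_k^\circ\le\Delta(|\Phi|^2)\le2\eta(1+\omega_{k-1})/\lambda_{k-1}.$$
Now exchange $G$ and $G^\circ$. The case $k=1$ is trivial.

(ii) Let $Q=z^{2-k}\Phi^2$. Its leading term is $z^k$, its coefficients obey the bound in (6), and $|Q|=|\Phi|^2$ on the circle. Polynomial division gives $z^{k+\ell}=AQ+B$, where $A=\sum_{i=0}^\ell A_iz^i$ and $B$ has frequencies $|j|<k$. The number $A_i$ is the complete symmetric polynomial of degree $\ell-i$ in the zeros of $\Phi^2$, so $|A_i|\le(2k)^{\ell-i}$. It follows that $|B_j|\le(\ell+1)(2k)^{\ell+k-|j|}$. Therefore
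$$|c_{k+\ell}-c^\circ_{k+\ell}|\le(\ell+1)(2k)^\ell\Big\{\int|\Phi|^2d(G+G^\circ)+\frac{2\omega_k\eta}{\lambda_k}\Big\}\le C(\ell+1)(2k)^\ell\,\frac{s+\omega_k\eta}{\lambda_k}.$$
Multiply by $(1+k+\ell)\lambda_{k+\ell}$ and sum.

(iii) Put $x=2\omega_k\eta/s\le1/2$. By (6), $|\Delta(\varphi_i^\circ\overline{\varphi_j^\circ})|\le x/k$ for $i,j<k$. So on polynomials of degree less than $k$, the inner product defined by $c_1,\dots,c_{k-1}$ differs from that of $G^\circ$ by at most $x$ in operator norm. In particular it is positive definite.

Let $V$ be the span of $z,\dots,z^{k-1}$. Both $z\Phi$ and $\Phi^*$ are orthogonal to $V$ under $G^\circ$. Their projections on $V$ in $L^2(G)$ therefore have norm at most $2x\sqrt{R_k^\circ}$; for $z\Phi$, first divide by $z$. The residuals are the polynomials $z\Phi_{k-1}$ and $\Phi_{k-1}^*$ of $G$, whose inner product is $\bar a_kR_k$. Since $z\Phi\overline{\Phi^*}=Q$,
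$$\bar a_kR_k=\int Q\,dG+O(x^2R_k^\circ)=\bar a_k^\circ R_k^\circ+\overline{c_k-c_k^\circ}+O(xR_k^\circ),$$
by (6) applied to $Q-z^k$. Finally $R_k=R_k^\circ(1+O(x))$.

(iv) For $j<k$ we have $s_j^\circ\ge s/\omega_k$. So the argument for (iii) applies at level $j$ and gives $|a_j-a_j^\circ|\le C\eta/s_j^\circ\le C\omega_k\eta/s$. By (3), on the circle,
$$|b_{j+1}-b_{j+1}^\circ|\le\frac{4(|b_j-b_j^\circ|+|a_j-a_j^\circ|)}{1-|a_j^\circ|^2}.$$
Thus $e_j=R_j^\circ\sup|b_j-b_j^\circ|$ satisfies $e_1=0$ and $e_{j+1}\le4e_j+C\eta/\lambda_j$. Hence $e_k\le C\omega_k\eta/\lambda_k$. ∎

### 2.2 A bootstrap on the disc

Consider a planar normal mean known to lie in the unit disc. Its maximum likelihood estimator is $\Pi$ of the sample mean, where $\Pi$ is projection on the closed disc. In continuous time, sampling from this estimator and refitting is the diffusion
$$dX_t=\Pi(X_t/t)\,dt+dW_t,\tag{7}$$
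where $W$ is standard planar Brownian motion. The drift is bounded, so by Girsanov's theorem there is a solution, unique in law, from any $X_{t_0}=x_0$ with $t_0\ge0$. Let $Y_t=X_t/t$, and let $\mu_{t_0,x_0}$ be the law of $Y_\infty=\lim Y_t$. Our universal law is
$$\mu=\mu_{0,0}.$$

**Lemma 2.** *(i) $Y_\infty$ exists, and $E|\Pi(Y_t)-Y_\infty|\le C(|x_0|/t+t^{-1/2})$.*

*(ii) $\|\mu_{t_0,x_0}-\mu\|_{TV}\le C(t_0+|x_0|)^{1/3}$.*

*(iii) $\mu_{t,x}\ll\mu$, and $\mu_{t,x}$ is weakly continuous in $(t,x)$ for $t>0$. It tends to the point mass at $0$ if $t\to\infty$ and $x/t\to0$.*

*(iv) $\mu$ is rotation invariant, its support is the closed disc, and $\mu(|a|>1-\epsilon)\le C\epsilon^c$.*

*Proof.* (i) The point $\bar Y_t=t^{-1}\int_{t_0}^t\Pi(Y_u)\,du$ lies in the disc. So
$$|\Pi(Y_t)-\bar Y_t|\le|Y_t-\bar Y_t|=|x_0+W_t-W_{t_0}|/t.$$
Now integrate $\bar Y_t'=(\Pi(Y_t)-\bar Y_t)/t$.

(ii) By Girsanov's theorem and Pinsker's inequality, the two laws of $X_t$ differ by at most $C(\sqrt t+|x_0|/\sqrt t+t_0/t)$ when $t\ge2t_0$. Take $t=(t_0+|x_0|)^{2/3}$ and use the Markov property.

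(iii) At any time after the start, the law of $X$ is equivalent to Lebesgue measure. This gives absolute continuity. Continuity follows from (i) and Gronwall's inequality. Inside the disc, $dY_t=dW_t/t$, and
$$E\sup_{u\ge t}\Big|\int_t^u r^{-1}dW_r\Big|^2\le C/t.\tag{8}$$
This gives the last claim, and also the support of $\mu$.

(iv) Rotation invariance is clear, and it remains to prove the bound. Put $Z_t=\sqrt t\,(1-|Y_t|)$. While $|Y_t|\ge1/2$, Itô's formula gives
$$dZ_t=\{|Z_t|/2+O(t^{-1/2})\}\,dt/t+dB_t/\sqrt t$$
for a Brownian motion $B$. Let $\psi(z)=\exp\{-\epsilon_0\operatorname{arsinh}(z-1)\}$ and $r=\{1+(z-1)^2\}^{1/2}$. Then
$$\tfrac12\psi''+(\tfrac12|z|+e)\psi'=-\frac{\epsilon_0\psi}{2r}\Big\{|z|-\frac{z-1}{r^2}-\frac{\epsilon_0}r+2e\Big\}.$$
The function $\{|z|-(z-1)/r^2\}/r$ is positive, continuous, and tends to one at infinity. So for small $\epsilon_0,\epsilon_1>0$ and large $T$, the process $t^{\epsilon_1}\psi(Z_t)$ is a supermartingale from time $\sqrt T$ until $|Y_t|\le1/2$.

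Since $Z_t\ge-|W_t|/\sqrt t$, we have $E\psi(Z_{\sqrt T})\le C$. By Markov's inequality, the probability of reaching time $T$ unstopped with $Z_T\le T^{\epsilon_1/4}$ is at most $CT^{-\epsilon_1/4}$. Otherwise, at some stopping time $t\in[\sqrt T,T]$, we have $1-|Y_t|\ge T^c/\sqrt t$. Then (8) gives $1-|Y_\infty|\ge T^{-1/2}$, except with probability $CT^{-2c}$. ∎

## 3 Convergence and the law of the limit

### 3.1 Convergence

No martingale property is available for $(f_m)$. Convexity takes its place: the average of the densities used so far is again a mixture, and the NPMLE stays close to it.

**Lemma 3.** *For every $G$ and $k$, $\ \|f_m-f_G\|_+\le C\{k^3\|F_m-f_G\|_-+s_k(G)\}$.*

*Proof.* Let $u=f_G-f_m$. By (2),
$$\int u^2/f_m\le-\int(u/f_m)\,d(F_m-f_G),$$
so $\|u\|_2^2\le C\|u\|_+\|F_m-f_G\|_-$. Lemma 1(ii) gives $\|u\|_+\le C\{k^{3/2}\|u\|_2+s_k(G)\}$. Combine the two bounds. ∎

Given $m\ge n$ and a distribution $G'$, define the *averages started from $G'$ at time $m$* by
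$$\bar G_i=\frac1i\Big(mG'+\sum_{l=m}^{i-1}G_l\Big),\qquad\bar f_i=f_{\bar G_i},\qquad i\ge m.$$

**Lemma 4.** *Suppose that for some $u\ge1$,*
$$\|F_i-\bar f_i\|_-\le um^{-1/2}(m/i)^{2/5}\quad\text{for all }i\ge m.\tag{9}$$
*Then $G_i$ converges weakly to some $G_\infty$, with mixture density $f_\infty$. If also $\sqrt m\min\{s_k(G'),s_k(G_\infty)\}\le u$, then*
$$\|f_i-f_\infty\|_++\|\bar f_i-f_\infty\|_+\le Ck^3um^{-1/2}(m/i)^{1/3}\quad\text{for all }i\ge m.$$

*Proof.* Suppose that $\sqrt m\inf_is_k(\bar G_i)\le u$, which is true for large $k$. Let $S=\sqrt m\sup_i\|\bar f_i-\bar f_m\|_+$, which is finite. Lemma 1(i) gives $\sqrt m\,s_k(\bar G_i)\le u+CS$ for all $i$. Also $s_{k+j}\le Ce^{-j}s_k$ by (K). Apply Lemma 3 at level $k+J+\lceil\log(i/m)\rceil$ to get
$$\sqrt m\,\|f_i-\bar f_i\|_+\le C\{(k+J)^3u+e^{-J}S\}(m/i)^{1/3}.$$
Since $\bar f_{i+1}-\bar f_i=(f_i-\bar f_i)/(i+1)$, summation gives $S\le C(k+J)^3u+Ce^{-J}S$. A large constant $J$ yields $S\le Ck^3u$. Convergence and the stated bound follow by summing from $i$ onwards. Finally $\inf_is_k(\bar G_i)\le\min\{s_k(G'),s_k(G_\infty)\}$, by continuity of $s_k$. ∎

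To check (9), let $N_{l,i}$ be the sum over $l<j\le i$ of the point mass at $y_j$ minus the conditional law of $y_j$ given $\mathcal F_{j-1}$. Its Fourier coefficients are martingales with increments bounded by 2. The maximal Azuma–Hoeffding inequality, summed over frequencies and dyadic blocks, gives
$$\Pr\big(\|N_{l,i}\|_->u\sqrt i\,(i/m)^{1/10}\text{ for some }i\ge m\mid\mathcal F_l\big)\le Ce^{-cu^2}.\tag{10}$$
Here $l$ may be a stopping time and $m\ge l$ is $\mathcal F_l$-measurable. Since $i(F_i-\bar f_i)=m(F_m-f_{G'})+N_{m,i}$, condition (9) holds almost surely for some $u$. So $G_\infty$ exists. We mark its quantities with a superscript $\infty$.

### 3.2 New atoms

**Theorem 1.** *For any data $y_{1:n}$, almost surely $G_m\to G_\infty$ weakly, and the sequence $(y_m)$ is asymptotically exchangeable. For large $u$, with probability at least $1-Ce^{-cu^2}$,*
$$\log(1/s_k^\infty)\le\log n+\exp(Cu^2k^8)\quad\text{for all }k\ge1.$$
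*In particular $G_\infty$ almost surely has infinite support.*

*Proof.* Convergence has been shown, and asymptotic exchangeability follows from [1, Lemma 8.2(b)]. For the bound, we show that the fit has a chance of gaining a permanent support point each time the sample size doubles.

Start the averages from $G_n$ at time $n$. Fix $k$, and put $w=uk$ and $L=C_1k^3w$ with $C_1$ large. Let $d(G)=\lambda_kR_{k+1}(G)$. This is concave, it is Lipschitz in $\|f_G\|_2$ by Lemma 1(i), and $s_{k+1}\le Cd$. Call a time $m$

- *secure* if some $G'$ has $\|F_m-f_{G'}\|_-\le w/\sqrt m$ and $\sqrt m\,d(G')\ge L/2$;
- *ready* if $\|F_m-\bar f_m\|_-\le w/\sqrt m$ and $\sqrt m\,s_k(\bar G_m)\ge L$.

*Step 1. At a secure stopping time $m$, we have $\sqrt m\,d(G_\infty)\ge1$ with conditional probability at least $1-Ce^{-cw^2}$.*

By (10), with this probability (9) holds with constant $2w$ for the averages started from $G'$. If $\sqrt m\,d(G_\infty)<1$, Lemma 4 at level $k+1$ gives $\sqrt m\,d(G')\le1+Ck^3w<L/2$, a contradiction.

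*Step 2. If $m$ is ready and not secure, then $2m$ is secure with conditional probability at least $p_0=\exp(-CL^2)$.*

Let $s=s_k(\bar G_m)$ and $G^+=\bar G_m^{[k-1]}$. Then $d(G^+)=s$, and $\|f_{G^+}-\bar f_m\|_2\le Cs$ by Lemma 1(ii). Put $\epsilon=L/(s\sqrt m)\le1$ and $G''=(1-\epsilon)\bar G_m+\epsilon G^+$. Let $Q$ be the law under which $y_{m+1},\dots,y_{2m}$ are i.i.d. from $f_{G''}$. For $m\le i\le2m$, put $\tilde G_i=\{m\bar G_m+(i-m)G''\}/i$.

The densities $\bar f_m$, $f_{G''}$ and $f_{\tilde G_i}$ are within $CL/\sqrt m$ of each other in $L^2$. As $m$ is ready and not secure, $\sqrt m\,d(\bar G_m)<L/2$. Hence $s_{k+1}(\tilde G_i)\le CL/\sqrt m$. Also $E_Q\|F_i-f_{\tilde G_i}\|_-^2\le Cw^2/m$ by (10). Lemma 3 now gives $E_Q\|f_i-f_{G''}\|_2^2\le CL^2/m$. So the relative entropy of $Q$ with respect to the conditional law of the RBB is at most $CL^2$.

By concavity, $d(\tilde G_{2m})\ge\epsilon s/2=L/(2\sqrt m)$. With $Q$-probability at least $1/2$ we have $\|F_{2m}-f_{\tilde G_{2m}}\|_-\le w/\sqrt{2m}$, and then $2m$ is secure. The inequality $Q(A)\log\{1/\Pr(A)\}\le\mathrm{KL}(Q\,\|\Pr)+\log2$ completes the step.

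*Step 3.* Take $m_0\ge n^2$, $m_l=2^lm_0$ and $N=\lceil2w^2/p_0\rceil$. By (10), at each $m_l$ condition (9) holds with constant $w$ and $G'=\bar G_{m_l}$, except with probability $Ce^{-cw^2}$. By Markov's inequality it holds for at least half of the $l<N$, except with probability $2Ce^{-cw^2}$.

Suppose $\sqrt{m_0}\,s_k^\infty\ge C_2k^3L$ with $C_2$ large. Then each such $m_l$ is ready, since otherwise Lemma 4 with constant $L$ would give $\sqrt{m_l}\,s_k^\infty\le Ck^3L$. By Step 2, the probability of $N/2$ ready times and no secure time up to $m_N$ is at most $e^{-w^2}$. With Step 1,
$$\Pr\big(\sqrt{m_0}\,s_k^\infty\ge C_2k^3L,\ \sqrt{m_N}\,d(G_\infty)<1\big)\le Ce^{-cu^2k^2}.$$
Now $s_{k+1}^\infty=(\lambda_{k+1}/\lambda_k)\,d(G_\infty)$. So, outside this event, the condition on $s_k^\infty$ passes to level $k+1$ when $\log m_0$ is increased by $\exp(Cu^2k^8)$. It holds at $k=1$ with $m_0=\lceil Cu^2\rceil n^2$, because $s_1=\lambda_1$. Induction and a union bound finish the proof. ∎

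### 3.3 Asymptotically independent coefficients

Put $\delta_k=\exp(-k^{p/2})$. Call a quantity *negligible* if it has a deterministic bound that is $O(\delta_k^A)$ for every $A$, and *moderate* if it has one that is $O(\delta_k^{-A})$ for some $A$. Thus $\omega_k$, $\lambda_k$ and $e^{-ck}$ are negligible.

We treat two settings together.

- **Fixed data.** Here $k$ is large, depending on $n$. The averages start from $G_n$ at time $n$.
- **Random data.** Here $y_{1:n}$ are i.i.d. from $f_0=f_{G_0}$, $n$ is large, and $k\ge K$, where $K=K_n$ minimizes $|\log(n\lambda_k^2)|$. The averages start from $G_0$ at time $n$.

In the second setting $n\lambda_K\lambda_{K+1}\le1\le n\lambda_K\lambda_{K-1}$. So $cK^{1+p}\le\log n\le CK^{1+q}$, and both $\sqrt n\lambda_{K+1}$ and $1/(\sqrt n\lambda_{K-1})$ are negligible at level $K$.

Let $\Omega_k$ be the event that $\log(1/s_k^\infty)\le\exp(k^9)$ and that $\|F_i-\bar f_i\|_-\le i^{-1/2}\log\log i$ for all $i\ge\max(n,e^k)$. By Theorem 1 and (10), $\Pr(\Omega_k^c)\le Ce^{-ck}+Ce^{-c\log^2k}\le k^{-2}$. On $\Omega_k$, Lemma 4 at level $k+1$ gives
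$$\|f_i-f_\infty\|_++\|\bar f_i-f_\infty\|_++\|F_i-f_\infty\|_-\le k^{13}m^{-1/2}(m/i)^{1/3},\qquad i\ge m,\tag{11}$$
whenever $m\ge\max(n,e^k)$ and $\sqrt m\,s_k^\infty\le\delta_k^{-5}$. With random data, (11) also holds for $k=K$ and $m=n$, because $\sqrt n\lambda_{K+1}\le1$.

We next find the statistic that determines $a_k(G_m)$. Fix a reference distribution $G^\circ$ with mixture density $f^\circ$, and let $l_j$ be the Fourier coefficients of $\log f^\circ$. Put
$$D(y)=\exp\Big(\frac{l_0}2+\sum_{j>0}l_je^{ijy}\Big),\qquad v=e^{l_0},\qquad h_k(y)=\frac{\sqrt v\,e^{-iky}}{\overline{D(y)}}.$$
Then $f^\circ=|D|^2$. The functions $D^{\pm1}$ have only nonnegative frequencies, with coefficients $O(e^{-cj})$. Hence $\|h_k\|_+\le Ck$, and
$$\int h_ku=\hat u(k)+O\Big(\sum_{j>k}|\hat u(j)|\Big).\tag{12}$$
Moreover, for $j\ge k$,
$$\int h_j\bar h_kf^\circ=v\,1(j=k),\qquad\Big|\int h_jh_kf^\circ\Big|+\Big|\int h_kf^\circ\Big|\le Ce^{-ck}.\tag{13}$$
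If $s=s_k(G^\circ)>0$, define
$$Y_m=a_k(G^\circ)+s^{-1}\int h_k\,d(F_m-f^\circ).$$

**Lemma 5.** *Let $k$ be large, $\rho=F_m-f_m$ and $\nu=\rho/f^\circ$.*

*(i) Suppose $s_k(G_m)>0$. Put $\epsilon=C(k\omega_k+e^{-ck}+k^2\|f_m-f^\circ\|_+)\|\rho\|_-$. Then $|\hat\nu(j)|\le\epsilon$ for $|j|<k$, and*
$$\operatorname{Re}\Big[\{a-a_k(G_m)\}\overline{\textstyle\int h_k\,d\rho}\Big]\le\epsilon\quad\text{for all }|a|\le1.$$

*(ii) If $(\|f_m-f^\circ\|_++\|\rho\|_-)/s$ is moderate, then $s_k(G_m)>0$ and $a_k(G_m)-\Pi(Y_m)$ is negligible.*

*Proof.* (i) Write $s'=s_k(G_m)$ and $A=a_k(G_m)$. Let $u$ be a real trigonometric polynomial of degree $k$ with $\hat u(0)=0$, $|\hat u(j)|\le s'$ for $0<j<k$, and $\hat u(k)=s'(a-A)$. By Lemma 1 there is a $G$ with $\hat f_G(j)=\hat f_m(j)+\hat u(j)$ for $|j|<k$ and $a_k(G)=a$. It satisfies $\|f_G-f_m-u\|_+\le Ck\omega_ks'$ and $\|f_G-f_m\|_+\le Ck^2s'$. So (2) gives
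$$2\operatorname{Re}\sum_{j=1}^k\hat u(j)\overline{\hat\nu(j)}=\int u\,d\nu\le Cs'(k\omega_k+k^2\|f_m-f^\circ\|_+)\|\rho\|_-.$$
Varying $u$ bounds $|\hat\nu(j)|$ for $0<|j|<k$, and bounds $\operatorname{Re}[(a-A)\overline{\hat\nu(k)}]$. The identity $\int f^\circ d\nu=0$ then bounds $\hat\nu(0)$. Finally,
$$\int h_k\,d\rho=\sqrt v\sum_{j\ge0}\hat D(j)\hat\nu(k-j).$$
The term $j=0$ is $v\hat\nu(k)$. The terms $0<j<2k$ have just been bounded, and the rest sum to $O(e^{-ck}\|\rho\|_-)$.

(ii) By Lemma 1 and (12), $s'>0$ and $Y_m-A$ differs negligibly from $s^{-1}\int h_k\,d\rho$. By (i) with $a=\Pi(Y_m)$, the quantity $\operatorname{Re}[\{\Pi(Y_m)-A\}\overline{(Y_m-A)}]$ has a negligible upper bound. It is at least $|\Pi(Y_m)-A|^2$, since $\Pi$ is a convex projection. ∎

So each coefficient, on its own time scale, follows the bootstrap on the disc.

**Lemma 6.** *Write $\delta=\delta_k$. Let $\tau\ge n$ be a finite stopping time, and let $G^\circ$ be $\mathcal F_\tau$-measurable with $s=s_k(G^\circ)>0$. Put $t_0=2s^2\tau/v$, $x_0=t_0Y_\tau$, and*
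$$\mathcal E=\Omega_k\cap\{\delta^2\le s\sqrt\tau\le\delta^{-1},\ \|f^\circ-f_\infty\|_+\le k^{13}/\sqrt\tau\}.$$
*On an enlarged probability space there is a variable $\beta$, with conditional law $\mu_{t_0,x_0}$ given $\mathcal F_\tau$, such that $\Pr(\mathcal E,\ |a_k^\infty-\beta|>\delta^{1/4})\le\delta^{1/4}$.*

*Proof.* Put $\gamma=2s^2/v$, $T=\lceil\delta^{-6}\rceil\tau$ and $t_1=\gamma T$. On $\mathcal E$, the step $\gamma$ is negligible, while $1/t_0$ and $t_1$ are moderate. Also (11) holds for $m=\tau$ and for $m=T$. It gives
$$|Y_\tau|\le1+k^{15}/(s\sqrt\tau),\qquad|a_k^\infty-a_k(G_T)|\le Ck^{13}\delta,\tag{14}$$
the second bound by Lemma 1(iii). It also shows that Lemma 5(ii) applies for $\tau\le m\le T$. Hence $X_m=\gamma mY_m$ satisfies
$$X_{m+1}-X_m=\gamma\{\Pi(Y_m)+e_m\}+\sqrt\gamma\,\xi_{m+1},\qquad\xi_{m+1}=\sqrt{2/v}\,\Big\{h_k(y_{m+1})-\int h_kf_m\Big\}.$$
Here $e_m=a_k(G^\circ)+s^{-1}\int h_k(f_m-f^\circ)-\Pi(Y_m)$ is negligible on $\mathcal E$, by Lemma 1, (12) and Lemma 5(ii). This is an Euler scheme for (7).

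For a continuous path $w$ on $[t_0,t_1]$, solve $x(t)=x_0+\int_{t_0}^t\Pi(x(r)/r)\,dr+w(t)$, and put $\Gamma(w)=\Pi(x(t_1)/t_1)$. The drift has Lipschitz constant $1/t$, so the factor in Gronwall's inequality is $t_1/t_0$. Thus $\Gamma$ has a moderate Lipschitz constant. Now let $w$ be the linear interpolation of the partial sums of $\sqrt\gamma\,\xi_m$. The same inequality shows that $a_k(G_T)-\Gamma(w)$ is negligible on $\mathcal E$.

After the first $m$ with $\|f_m-f^\circ\|_+>e^{-k}$, replace the $\xi$'s by independent standard normal vectors. This changes nothing on $\mathcal E$. By (13), the $\xi$'s are then martingale differences in $\mathbb R^2$ with bounded conditional fourth moments and conditional covariance $I+O(e^{-ck})$.

Condition on $\mathcal F_\tau$ and work on the event $\{\delta^2\le s\sqrt\tau\le\delta^{-1},\ |Y_\tau|\le\delta^{-3}\}$, which contains $\mathcal E$. Let $\chi$ be a 1-Lipschitz function on the disc. We compare $E\chi(\Gamma(w))$ with its value for Brownian motion by Lindeberg's method.

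- Replace each path by its linear interpolation at $d$ nearly equally spaced steps, with $d$ a large power of $1/\delta$. By the Burkholder inequality in $L^4$, the expected uniform error is at most $C\sqrt{t_1}\,d^{-1/4}$. This costs $O(\delta)$.
- Smooth the resulting function of $2d$ variables by a normal kernel. At a cost of $O(\delta)$, its second and third derivatives become moderate.
- Replace the $\xi$'s one at a time by normal vectors. The total cost is a moderate multiple of $e^{-ck}+\sqrt\gamma$, which is negligible.

With Lemma 2(i), the conditional law of $\Gamma(w)$ is within $C\delta$ of $\mu_{t_0,x_0}$ in Wasserstein distance. Choose $\beta$ by an optimal coupling, and apply Markov's inequality and (14). ∎

**Theorem 2.** *For any data $y_{1:n}$ there are, on an enlarged probability space, i.i.d. variables $\beta_k$ with law $\mu$ such that almost surely*
$$|a_k(G_\infty)-\beta_k|\le3\exp(-k^{p/2}/4)\quad\text{for all large }k.$$

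*More precisely, in either setting, let $k_0$ be a large level with $\sqrt n\lambda_{k_0}\le\delta_{k_0}$, and let $\tau_k=\min\{m\ge n:\sqrt m\,s_k(G_m)\ge\delta_k\}$. There is a filtration $\mathcal G_k\supset\mathcal F_{\tau_{k+1}}$ such that, for $k\ge k_0$:*

*(a) $\beta_k$ is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$;*

*(b) $\Pr(|a_k^\infty-\beta_k|>3\delta_k^{1/4})\le Ck^{-2}$;*

*(c) on $\Omega_k$, both $\max_{j<k}|a_j^\infty-a_j(G_{\tau_k})|$ and $\sup_{|z|=1}|b_k^\infty-b_k(G_{\tau_k})|$ are negligible.*

*Proof.* The $\tau_k$ are finite by Theorem 1. They are nondecreasing because $s_{k+1}\le\omega_ks_k$, and $\tau_k\ge\delta_k^2/\lambda_k^2\ge e^k$.

Let $m'=\lceil2(\delta_k/s_k^\infty)^2\rceil$, which is at least $n$. On $\Omega_k$, (11) and Lemma 1(i) show that $\sqrt m\,|s_k(G_m)-s_k^\infty|$ is negligible for $\max(n,e^k)\le m\le m'$. Hence $\tau_k\le m'$ and $\delta_k\le\sqrt{\tau_k}\,s_k(G_{\tau_k})\le2\delta_k$. Now (c) follows from (11) and Lemma 1(iv).

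Apply Lemma 6 with $\tau=\tau_k$ and $G^\circ=G_{\tau_k}$, so that $\mathcal E=\Omega_k$. On $\Omega_k$ we have $t_0+|x_0|\le\delta_k^{3/4}$ by (14). So by Lemma 2(ii) we can replace $\beta$ by a variable $\beta'$ which has law $\mu$, is independent of $\mathcal F_{\tau_k}$, and equals $\beta$ except with probability $Ck^{-2}$. By (c) at level $k+1$,
$$\Pr\big(|a_k(G_{\tau_{k+1}})-\beta'|>2\delta_k^{1/4}\big)\le Ck^{-2}.$$
Take independent uniform variables $V_k$. Realize $\beta_k$ as a function of $y_{1:\tau_{k+1}}$ and $V_k$, having the same joint law with $y_{1:\tau_{k+1}}$ as $\beta'$ has. Then (a) and (b) hold with $\mathcal G_k=\mathcal F_{\tau_{k+1}}\vee\sigma(V_j:j\le k)$. The first assertion follows by the Borel–Cantelli lemma. ∎

### 3.4 Discreteness

**Theorem 3.** *For any data, almost surely $G_\infty$ is discrete and its atoms are dense in $\mathbb T$. Its ordered weights $w_1\ge w_2\ge\cdots$ satisfy*
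$$e^{-Ck}\le\sum_{j>k}w_j\le e^{-ck}\quad\text{for all large }k,$$
*where $c$ and $C$ are absolute constants.*

*Proof.* Define the continuous random function
$$M_k(\theta)=\prod_{j=k_0}^kP\big(\beta_j\,b_j(e^{i\theta};G_{\tau_j})\big).$$
The factor $b_j(e^{i\theta};G_{\tau_j})$ has modulus one and is $\mathcal G_{j-1}$-measurable. The law $\mu$ is rotation invariant, and the Poisson kernel has mean one on circles. So $M_k(\theta)$ is a martingale. By strict Jensen's inequality, $E\,P(\beta_j)^{1/2}=e^{-2c_1}$ with $c_1>0$. Hence $E\,M_k(\theta)^{1/2}=e^{-2c_1(k-k_0+1)}$.

By Lemma 2(iv), almost surely $1-|\beta_j|\ge j^{-C}$ for all large $j$. Also
$$|\log P(w)-\log P(w')|\le\frac{C|w-w'|}{1-|w'|}\quad\text{when }|w-w'|\le\frac{1-|w'|}2.$$
By Theorem 2 and (4), the logarithms of the factors of $M_k$ and of $|\varphi_k^\infty|^{-2}$ therefore have uniformly summable differences. So there is a finite random $\Lambda$ with
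$$\Lambda^{-1}M_k\le|\varphi_k^\infty|^{-2}\le\Lambda M_k\quad\text{for all }\theta\text{ and all }k\ge k_0.\tag{15}$$

Let $B_k=\{\theta:M_k(\theta)<e^{2c_1k}\}$, which is open and $\mathcal G_k$-measurable. The measures $|\varphi_l^\infty|^{-2}d\theta$ converge weakly to $G_\infty$. Hence $G_\infty(B_k)\le\Lambda\liminf_l\int_{B_k}M_l$. By Fatou's lemma and the martingale property,
$$E\liminf_l\int_{B_k}M_l\le E\int_{B_k}M_k\le e^{c_1k}E\int M_k^{1/2}=O(e^{-c_1k}).$$
So almost surely the set $T_k=\mathbb T\setminus\bigcup_{j\ge k}B_j$ has mass at least $1-e^{-c_1k/2}$ for all large $k$.

For large $k$ and $\theta\in T_k$, (15) gives $\sum_{j\ge k}|\varphi_j^\infty|^2\le1$. By (O2), $\theta$ is an atom, and
$$G_\infty(\{\theta\})\sum_{j<k}|\varphi_j^\infty(e^{i\theta})|^2\ge1/2.$$
The last sum integrates to $k$, so $T_k$ has at most $2k$ points. This proves discreteness and the upper bound.

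For the lower bound, the monic polynomial vanishing at the $k$ largest atoms gives $R_{k+1}^\infty\le4^k\sum_{j>k}w_j$. By (3), Theorem 2 and the law of large numbers, $k^{-1}\log R_{k+1}^\infty\to\int\log(1-|a|^2)\,d\mu$. This is finite by Lemma 2(iv).

Finally, $0$ is in the support of $\mu$. So there are indices $k_L$ with $|a_j^\infty|\le1/L$ for $|j-k_L|\le L$. The entry $(\mathcal C^j)_{kk}$ depends continuously on a bounded number of coefficients near $k$. For $j\ge1$ it is zero when they all vanish, as it is for Lebesgue measure. By (O4), $|\varphi_{k_L}^\infty|^2dG_\infty$ converges weakly to Lebesgue measure. Hence $G_\infty$ has full support. ∎

## 4 Uncertainty quantification

Let the data be i.i.d. from $f_0=f_{G_0}$. Assume that $G_0$ has a positive density $g_0$ with absolutely summable Fourier coefficients; a positive Lipschitz density will do. Baxter's theorem [20, Section 5.2] states that then $\sum_k|a_k(G_0)|<\infty$. By (3), it follows that $s_k(G_0)\asymp\lambda_k$, that the $\varphi_k^*$ of $G_0$ are bounded away from zero on the disc, and that their coefficient sequences converge in $\ell^1$. By (O2), $|\varphi_k|^{-2}\to g_0$ uniformly.

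### 4.1 The mixing distribution function

The circle has no origin, so we use the centred distribution function
$$H_G(\theta)=\int\operatorname{saw}(\theta-\theta')\,dG(\theta'),\qquad\operatorname{saw}(x)=\sum_{j\ge1}\frac{\sin jx}{\pi j}.$$
Here $\operatorname{saw}(x)=1/2-x/2\pi$ for $0<x<2\pi$. Thus $H_G(\theta)+\theta/2\pi$ is nondecreasing, and its increments between points that are not atoms are the $G$-probabilities of arcs. Write $H_0=H_{G_0}$. Define $v$ and $h_k$ from $f_0$, and put
$$t_n=2n\,s_K(G_0)^2/v\asymp n\lambda_K^2 .$$
This measures the information in the data about $a_K$.

**Theorem 4.** *Fix $\theta$, and let $Q_n$ be the posterior distribution of*
$$K\{H_{G_\infty}(\theta)-H_0(\theta)\}/g_0(\theta).$$

*(i) Along any sequence with $|\log t_n|\to\infty$, $Q_n$ converges weakly in probability to the uniform distribution on $(-\frac12,\frac12)$. The equal-tailed credible interval of level $1-\alpha$ then has length $(1-\alpha+o_P(1))g_0(\theta)/K$, and its coverage tends to one. This applies to all $n$ outside a set of logarithmic density zero.*

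*(ii) Along any sequence with $t_n\to t\in(0,\infty)$, $Q_n$ converges in distribution to the random law with density*
$$u\mapsto\int P(ae^{2\pi iu})\,\mu_{t,W_t}(da),\qquad|u|<\tfrac12 .$$

*(iii) The lower limit of the coverage, over all $n$, tends to one as $\alpha\to0$.*

The proof uses two deterministic facts. Call $G$ and $G'$ *close* if $\sup_{j\ge1}|c_j(G)-c_j(G')|/j=o(K^{-4})$. In that case Parseval's identity gives $\|H_G-H_{G'}\|_2=o(K^{-2})$. Averaging over intervals of length $K^{-2}$ and using monotonicity, we get the first fact:
$$H_{G'}(\theta-K^{-2})-o(1/K)\le H_G(\theta)\le H_{G'}(\theta+K^{-2})+o(1/K).\tag{16}$$

For the second, let $G^S$ have coefficients $a_1(G_0),\dots,a_{K-1}(G_0)$, followed by the parameters of a Schur function $S$, which may depend on $K$. Below, $b_K$ and $\varphi_{K-1}$ belong to $G_0$.

**Lemma 7.** *Let $\theta_K\to\theta$, and let $U_K$ have modulus one and be bounded away from $1$. Suppose that $b_K(e^{i\theta_K})S(e^{i\theta_K-x/K})-U_K\to0$, uniformly on bounded sets of $x>0$. Then*
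$$K\{H_{G^S}(\theta_K)-H_0(\theta_K)\}=g_0(\theta)\operatorname{saw}(\arg U_K)+o(1).$$

*Proof.* Abel summation gives $H_G(\theta)=(2\pi)^{-1}\int_0^1\operatorname{Im}\Psi_G(re^{i\theta})\,dr/r$. Put $z=e^{i\theta_K-x/K}$. By (5),
$$K\{H_{G^S}-H_{G_0^{[K-1]}}\}(\theta_K)=\frac1\pi\int_0^\infty\operatorname{Im}\frac{z^KS(z)}{\varphi_{K-1}^*(z)^2\{1-b_K(z)S(z)\}}\,dx.$$
Since the coefficients of $\varphi_{K-1}^*$ converge in $\ell^1$, we have, uniformly for bounded $x$,
$$b_K(z)=e^{-x}b_K(e^{i\theta_K})+o(1),\qquad z^K/\varphi_{K-1}^*(z)^2=g_0(\theta)e^{-x}b_K(e^{i\theta_K})+o(1).$$
For the same reason $|b_K(z)|\le1/2$ when $x$ and $K$ are large, and the integrand is then $O(e^{-x})$. So the right side is
$$\frac{g_0(\theta)}\pi\operatorname{Im}\int_0^\infty\frac{e^{-x}U_K}{1-e^{-x}U_K}\,dx+o(1)=g_0(\theta)\operatorname{saw}(\arg U_K)+o(1).$$
The distribution $G_0$ is itself of the form $G^S$, with $\sup|S|\le\sum_{j\ge K}|a_j(G_0)|\to0$. For it, the integral tends to zero. Subtract. ∎

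*Proof of Theorem 4.* Apply Theorem 2 with $k_0=K+1$, and put $A=a_K(G_{\tau_{K+1}})$. Let $S'$ be the Schur function with parameters $\beta_{K+1},\beta_{K+2},\dots$. It is independent of $(y_{1:n},A)$. Put $S=(A+zS')/(1+\bar AzS')$.

On $\Omega_K$, (11) gives $\|f_\infty-f_0\|_+\le K^{13}/\sqrt n$. By Lemma 1(iii), $\max_{j<K}|a_j^\infty-a_j(G_0)|\le CK^{13}/(\sqrt n\lambda_{K-1})$, which is negligible. With Theorem 2 and (O4), it follows that $G_\infty$ and $G^S$ are close with probability tending to one.

*The coefficient $A$.* Put
$$Z_n=\sqrt{2n/v}\int h_K\,d(F_n-f_0),\qquad x_n=t_na_K(G_0)+\sqrt{t_n}\,Z_n .$$
By (13), $Z_n$ is asymptotically standard normal in the plane. We claim that the Prokhorov distance between $\mu_{t_n,x_n}$ and the conditional law of $A$ given the data tends to zero in probability. It suffices to show this for $a_K^\infty$. Write $s=s_K(G_0)$. There are three cases.

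- If $\sqrt n\lambda_K\le\delta_K$, both laws tend to $\mu$, by Theorem 2 with $k_0=K$ and Lemma 2(ii).
- If $s\sqrt n>1/\delta_K$, both tend to the point mass at $0$, by Lemma 1(iii) and Lemma 2(iii).
- Otherwise Lemma 6 applies, with $\tau=n$ and $G^\circ=G_0$.

*The tail $S'$.* The proof of Theorem 3 applies to exactly i.i.d. coefficients, so the measure of $S'$ is discrete. By (O3), $S'$ has radial limits of modulus one almost everywhere. Rotating the argument or the value of a Schur function rotates its parameters by fixed angles, which preserves the law of $S'$. So at each fixed point of the circle the radial limit exists almost surely and is uniformly distributed, and the law of $S'$ along the radius does not depend on the point.

*The limit.* Pass to a subsequence with $t_n\to t\in[0,\infty]$. By Lemma 2, $1/(1-|A|)$ is bounded in probability. So Lemma 7 applies in probability, at $\theta_K=\theta\pm K^{-2}$, with $U_K=b_K(e^{i\theta_K})S(e^{i\theta_K})$.

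Given $A$, the variable $U_K$ is the image of a uniform variable under a Möbius map sending $0$ to $b_KA$. Its density on the circle is therefore $U\mapsto P(b_KA\bar U)$. Hence $\operatorname{saw}(\arg U_K)$ has density $u\mapsto P(-b_KAe^{2\pi iu})$. The two values $b_K(e^{i(\theta\pm K^{-2})})$ are deterministic and differ by $o(1)$, and $H_0$ is Lipschitz. So the two bounds in (16), centred and scaled, have the same limiting conditional law, and $Q_n$ shares it.

If $t=0$ or $t=\infty$, the limiting conditional law of $A$ is rotation invariant, and the density averages to one. If $0<t<\infty$, then $-b_Kx_n$ converges in distribution to $W_t$. This proves the limits in (i) and (ii), and the statements about the interval in (i) follow.

Each limit gives positive mass to both sides of $0$ and none to $0$. So every subsequential limit of $Q_n(-\infty,0]$ lies in $(0,1)$ almost surely, which gives (iii). Lastly, the sum of $1/n$ over those $n\le N$ with $|\log t_n|\le\log K_n$ is $O(K_N\log K_N)=o(\log N)$. ∎

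The support of the limit has a direct meaning. Follow $a_1(G_0),\dots,a_K(G_0)$ by one coefficient of modulus one. The resulting $G$ has $n\|f_G-f_0\|_2^2\le Cn\lambda_{K+1}^2\to0$, so no test distinguishes it from $G_0$. By Lemma 7, the last coefficient can be chosen to give $H_G(\theta)=H_0(\theta)+(u+o(1))g_0(\theta)/K$, for any $|u|<1/2$. Consequently, an interval with coverage $1-\alpha$ under every mixing distribution has length at least $(1-\epsilon)g_0(\theta)/K$ under $G_0$, with probability at least $1-2\alpha-o(1)$. Although the intervals in (i) are conservative at $G_0$, they are no longer than this.

### 4.2 Comparison with the BBM

The BBM of [6] starts from the weights $w_j$ and locations $\theta_j$ of a discrete NPMLE $G_n$. At time $m$ it draws $y$ from its current mixture density $f$ and makes the changes
$$\Delta w_j=\frac{w_j}{m+1}\Big\{\frac{\kappa(y-\theta_j)}{f(y)}-1\Big\},\qquad\Delta\theta_j=-\frac{g_jw_j}{m+1}\,\frac{\kappa'(y-\theta_j)}{f(y)}.$$
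The two choices of step size in [6] correspond here to $g_j=1$ and to $g_j$ a constant multiple of $w_j^{-1/2}$.

**Theorem 5.** *As $n\to\infty$, $K\{H_{G_n}(\theta)-H_0(\theta)\}/g_0(\theta)$ converges in distribution to the uniform law on $(-\frac12,\frac12)$. The equal-tailed BBM credible interval for $H_0(\theta)$, at any fixed level, has coverage tending to zero.*

*Proof.* Pass to a subsequence with $t_n\to t\in[0,\infty]$. The following statements hold with probability tending to one. By (11), $\|f_n-f_0\|_++\|F_n-f_n\|_-\le CK^{13}/\sqrt n$. As before, $a_j(G_n)-a_j(G_0)$ is negligible for $j<K$, and $s_K(G_n)>0$. Define $Z_n'$ like $Z_n$, with $h_{K+1}$ in place of $h_K$. By (13), $(Z_n,Z_n')$ tends to a pair $(Z,Z')$ of independent standard normal vectors.

Suppose that $k\in\{K,K+1\}$, $s_k(G_n)>0$ and $\sqrt n\lambda_k\to0$. By (12), the variable $\zeta=\sqrt{2n/v}\int h_k\,d(F_n-f_n)$ differs by $o(1)$ from $Z_n$ or $Z_n'$ respectively. Lemma 5(i) with $a=\zeta/|\zeta|$ shows that $|\zeta|-\operatorname{Re}\{a_k(G_n)\bar\zeta\}$ is negligible. Since $|\zeta|\ge1/K$, it follows that $a_k(G_n)-\zeta/|\zeta|$ is negligible.

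If $t=0$, use this with $k=K$. If $t>0$, Lemma 5(ii) shows that $a_K(G_n)-\Pi(x_n/t_n)$ is negligible. Here $x_n/t_n$ tends to $Z/\sqrt t$, which has no mass on the unit circle. When it lies in a compact subset of the open disc, $s_{K+1}(G_n)>0$, and we use the previous paragraph with $k=K+1$.

In all cases $G_n$ is close to some $G^S$. Either $S$ is a constant of modulus one, or $S=(A+zU')/(1+\bar AzU')$ with $|A|<1=|U'|$. In the limit, a joint rotation of $(Z,Z')$ rotates $S(e^{i\theta})$ by the same angle. So $S(e^{i\theta})$ is asymptotically uniform. Lemma 7 and (16) give the first claim. They also show that the two bounds in (16) differ by $o_P(1/K)$.

In the BBM, the weights and locations are martingales with $|\Delta w_j|\le Cw_j/m$ and $|\Delta\theta_j|\le C/m$. Their total changes therefore have conditional root mean squares at most $Cw_j/\sqrt n$ and $C/\sqrt n$, where $w_j$ is the initial weight. So the BBM limit $G^B$ satisfies
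$$E\sup_{j\ge1}|c_j(G^B)-c_j(G_n)|/j\le C/\sqrt n .$$
Thus $G^B$ is close to the same $G^S$, and $H_{G^B}(\theta)=H_{G_n}(\theta)+o_P(1/K)$. Both ends of the credible interval are then within $o_P(1/K)$ of $H_{G_n}(\theta)$. The first claim shows that the interval misses $H_0(\theta)$ with probability tending to one. ∎

### 4.3 Moments

For moments, which can be estimated at rate $\sqrt n$, the RBB behaves like the BB. Let $\psi$ be a real trigonometric polynomial. The functional $\int\psi f_G=\int(\kappa*\psi)\,dG$ is a general trigonometric moment of $G$.

**Theorem 6.** *The posterior distribution of $\sqrt n\,(\int\psi f_\infty-\int\psi\,dF_n)$ converges weakly in probability to $N(0,\operatorname{Var}_{f_0}\psi)$. So for nonconstant $\psi$, equal-tailed credible intervals have asymptotically exact coverage.*

*Proof.* Summing the increments of $\int\psi\,dF_m$ gives
$$\int\psi f_\infty-\int\psi\,dF_n=\sum_{m\ge n}\frac{\psi(y_{m+1})-\int\psi f_m}{m+1}-\sum_{m\ge n}\frac{\int\psi\,d(F_m-f_m)}{m+1}.$$
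On $\Omega_K$, (11) and Lemma 1(i) give $s_{K-1}(G_m)>0$ for all $m\ge n$. Apply Lemma 5(i) at level $K-1$ with $f^\circ=f_m$. It shows that $\int\psi\,d(F_m-f_m)=\int\psi f_m\,d\nu$ is a negligible multiple of $\|F_m-f_m\|_-$. By (11), the second sum is $o(n^{-1/2})$.

The first sum, multiplied by $\sqrt n$, is a martingale with increments $O(n^{-1/2})$. Its conditional variance tends to $\operatorname{Var}_{f_0}\psi$, since $\sup_{m\ge n}\|f_m-f_0\|_+\to0$ in probability. The martingale central limit theorem applies. ∎

### 4.4 Illustration: the normal kernel

For the wrapped normal kernel with variance $\sigma^2$, $K$ is the integer nearest to $\sigma^{-1}\sqrt{\log n}$. Theorem 4(i) applies whenever the distance between these two numbers is of larger order than $1/K$.

Let $g=g_0/2\pi$ be the mixing density with respect to ordinary length. The posterior for the distribution function at $\theta$ is asymptotically uniform on an interval centred at the truth, of length
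$$2\pi\sigma g(\theta)/\sqrt{\log n}.$$
The NPMLE falls uniformly in the same interval. The BBM posterior stays wherever the NPMLE fell, while the RBB posterior fills the interval.

## 5 Summary and Discussion

Sampling from the NPMLE and refitting defines a posterior for a mixing distribution, with no prior and no tuning parameter. The scheme settles the Verblunsky coefficients one at a time. Those that the data determine are kept. Those that the data say nothing about become nearly independent draws from the universal law $\mu$, which therefore acts as the implicit prior. Like a Dirichlet process, the limit is discrete with geometrically decaying weights.

The new atoms matter for inference. To first order, the uncertainty about the distribution function lies in the coefficients that the data have not determined. Gradient steps on a fixed set of atoms are too small to express it. The price of the RBB is one convex optimization per step.

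The results are limited to the circle and to condition (K), which excludes the von Mises kernel. For that kernel, and for the normal kernel on the line, we expect successive time scales to be separated only by a power of $k$. Our estimates do not cover that case, and we leave it open.
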